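# Neural Thermodynamics at Large Depth: Platonic Representations for General Labels, Losses and Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Ziyin, Xu and Chuang proved that deep linear networks minimizing the entropic loss of SGD learn perfectly aligned representations. Their theorem requires the square loss, a linear teacher with input-independent noise, no weight decay, a vanishing learning rate and a global minimum. Here, we show that alignment survives without these requirements, up to a boundary effect. For any labels and loss with nondegenerate gradient noise, any positive learning rate and any weight decay, the hidden layers at every critical point with a nonzero predictor approach a canonical representation of that predictor. The error is exponentially small in the distance to the two ends of the network, and we determine the optimal rate. The rate vanishes in the setting of the earlier theorem, which is therefore a special case. We also identify the predictor selected at large depth, and extend parts of the theory to ReLU networks.

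## 1 Introduction

Networks with different architectures, trained on different views of the same data, tend to learn similar representations. The Platonic Representation Hypothesis (PRH) proposes that these representations converge as the models grow [3]. Ref. [1] found a mechanism for this in the *entropic loss*, which adds the mean squared minibatch gradient to the training loss. Its main theorem [1, Theorem 8] states that at a global minimum, all hidden layers of two embedded deep linear networks agree up to rotation and scale. The proof needs the prediction residual to be independent of the input. This generally fails for classification, for nonlinear targets, for finite training sets and at a positive learning rate. Generic labels and weight decay have accordingly been listed as ways to break the perfect PRH [2].

Statistical physics suggests a different reading. Two networks that compute the same function are like two copies of a one-dimensional chain with different boundary conditions. What matters is how far those conditions reach into the chain.

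**Contributions.** We develop this picture to:

1. Define a Platonic representation for general data and losses (Section 3).
2. Prove that hidden layers approach it exponentially fast, at an explicit and optimal rate, for every positive learning rate and every weight decay (Section 4).
3. Derive a free energy that governs the predictor at large depth, and prove alignment theorems for ReLU networks (Section 5).

As in Ref. [1], the results concern the first-order entropic loss, and we make no claim about the trajectories of SGD. All proofs are in the appendix.

## 2 Related Work

**Entropic Loss and Universal Representations.** The entropic loss comes from the backward error analysis of gradient methods [4, 5, 1]. Ref. [2] gives a detailed proof of the perfect PRH and asks whether linearity is necessary for it. Refs. [6, 7] use the same type of exact solution to study sharpness and residual networks, and Ref. [7] also treats weight decay at depth two. These solutions all assume input-independent noise. Ref. [8] minimizes the closely related Hessian trace for isotropic measurements, using an AM–GM inequality across layers that we also use. Ref. [9] shows that minimum-norm rules can make the geometry of a one-hidden-layer nonlinear network identifiable.

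**Balancing and Boundary Layers.** Minimizing a norm along a group orbit is the subject of Kempf–Ness theory [10], which Ref. [11] applies to weight decay in linear networks. Our preparatory Theorem 1 is of this type. Our main tool is Birkhoff's contraction theorem [12], whose use in matrix scaling goes back to Ref. [13]. Exponential attraction to a steady state away from the endpoints is known in optimal control as the turnpike property [14]. Ref. [15] studies the rank penalty that weight decay produces at large depth, and the representations of most layers at learning rates of order 1/depth. Section 5.1 uses this scaling.

## 3 Effective Energy and the Platonic Representation

An embedded deep linear network of depth $D\ge2$ computes $x\mapsto Vx$, where
$$V=V(\theta)=M_OW_D\cdots W_1M_I\in\mathbb R^{d_y\times d_x}.$$
The weights $\theta=(W_1,\dots,W_D)$ are trained. The frozen matrices $M_I$ and $M_O$ describe the view of the data and the surrounding architecture. We only require $M_I$ to be injective and $M_O$ to be surjective. Put
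$$A_i=W_i\cdots W_1M_I,\qquad B_i=M_OW_D\cdots W_{i+1},$$
so that $A_0=M_I$ and $B_D=M_O$. The $i$-th hidden representation is $h_i(x)=A_ix$.

The per-sample loss may be any differentiable function of $V$. Let $L(V)$ be its mean. Let $G=G(V)$ be the random minibatch gradient with respect to $V$, assumed square integrable. For a learning rate $\eta>0$ and weight decay $\gamma\ge0$, the entropic loss of Ref. [1] is
$$F(\theta)=L(V)+\gamma\|\theta\|^2+\frac\eta4\sum_{i=1}^DS_i,\qquad S_i=\mathbb E\|B_i^TGA_{i-1}^T\|_F^2. \tag{1}$$
Equivalently, $F=L+\frac\eta4\Phi$, where
$$\Phi=\sum_iS_i+\mu\|\theta\|^2,\qquad \mu=4\gamma/\eta .$$

**Definition 1.** A parameter $\theta$ is an *equilibrium* if $\Phi$ has zero derivative at $\theta$ along every smooth curve on which $V$ is constant. If $L$ has a unique minimizer $V_*$, a *ground state* is a minimizer of $\Phi$ subject to $V(\theta)=V_*$.

Critical points of $F$, local minima of $F$ and ground states are all equilibria. Ground states with $\mu=0$ are the global minima in the regime $\eta\to0_+$ of Refs. [1, 2].

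**Definition 2.** Let $q_V(u,v)=\mathbb E(u^TGv)^2$. The noise is *nondegenerate* at $V$ if $q_V(u,v)>0$ for all nonzero $u,v$. Its *coupling* is then the finite number
$$\Delta=\max_{u,u',v,v'\ne0}\ \log\frac{q_V(u,v)\,q_V(u',v')}{q_V(u,v')\,q_V(u',v)} . \tag{2}$$

Nondegeneracy is mild. Suppose the per-sample gradient is $gx^T$ and minibatches consist of $b$ independent samples. Then $q_V(u,v)\ge b^{-1}\mathbb E[(u^Tg)^2(v^Tx)^2]$, so the noise is nondegenerate in both of the following cases:

- The loss is the square loss or the cross-entropy loss (written with a reference class), $\mathbb E xx^T\succ0$, and $\mathrm{Cov}(y\mid x)\succ0$ almost surely. The target may be nonlinear.
- The training set is finite with at least $d_x+d_y$ points, and both the inputs $x$ and the residuals $g$ are in general linear position.

In Ref. [1], $q_{V_*}(u,v)\propto(u^T\Sigma_\epsilon u)(v^T\Sigma_xv)$, where $\Sigma_\epsilon$ and $\Sigma_x$ are the full-rank noise and input covariances. Thus $\Delta=0$ there.

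**Theorem 1.** (Platonic Factorization) *Let $V$ have rank $r\ge1$ and nondegenerate noise. The minimum*
$$s(V)=\min\big\{\mathbb E\|U^TGR^T\|_F^2:\ V=UR,\ U\in\mathbb R^{d_y\times r},\ R\in\mathbb R^{r\times d_x}\big\} \tag{3}$$
*is attained, and the minimizing $R$ is unique up to a scalar and a left orthogonal factor. A factorization is minimizing if and only if $\Gamma=U^TGR^T$ satisfies $\mathbb E\,\Gamma\Gamma^T=\mathbb E\,\Gamma^T\Gamma$.*

We call $z_V(x)=Rx$ the *Platonic representation* of $V$. We also write $N=\mathbb E\,\Gamma\Gamma^T$ and $\nu=\lambda_{\min}(N)>0$. Given $V$, these objects do not depend on the depth, the widths, $M_I$, $M_O$, $\eta$ or $\gamma$.

**Definition 3.** Let $h,h'$ be representations with kernels $K(x_1,x_2)=h(x_1)^Th(x_2)$ and $K'$. Their *misalignment* $\delta(h,h')$ is the infimum of those $t$ for which $cK'\preceq K\preceq ce^tK'$ for some $c>0$, in the order of positive semidefinite kernels.

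This is Hilbert's projective distance. It obeys the triangle inequality, and $\delta=0$ is perfect alignment. On any sample, the inequalities $\langle K,K'\rangle\ge c\|K'\|^2$ and $ce^t\langle K,K'\rangle\ge\|K\|^2$ show that the CKA score is at least $e^{-\delta/2}$.

## 4 Emergence of Alignment with Depth

The following theorem is the main result.

**Theorem 2.** (Platonic Representation Hypothesis in the Bulk) *Let $\theta$ be any equilibrium of a network with any depth and widths. Suppose that $V=V(\theta)\ne0$ has nondegenerate noise, and define*
$$\rho=\frac{\sqrt\zeta-1}{\sqrt\zeta+1}<1,\qquad \zeta=e^{\Delta/2}+\big(1+e^{\Delta/2}\big)\frac\mu\nu . \tag{4}$$
*Then, for $1\le i\le D-1$,*
$$\delta(h_i,z_V)\le C\big(\rho^{\,i-1}+\rho^{\,D-1-i}\big). \tag{5}$$

1. *If $\mu=0$, then $\rho=\tanh(\Delta/8)$ and one can take $C=\Delta$, for all $M_I$ and $M_O$.*
2. *If $\mu>0$, then $C$ depends only on $V$, $q_V$, $\mu$, $M_I$ and $M_O$, and not on the depth or widths.*

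The triangle inequality turns this into a statement about two networks.

**Corollary 1.** (Universal Alignment) *Let $L$ have a unique minimizer $V_*\ne0$ with nondegenerate noise. Take ground states of two networks, each with its own depth, widths, frozen matrices and value of $\mu$. Then*
$$\delta(h_i,h'_j)\le C\big(\rho^{\,i-1}+\rho^{\,D-1-i}\big)+C'\big(\rho'^{\,j-1}+\rho'^{\,D'-1-j}\big).$$
*The same bound holds for any two equilibria with a common predictor $V\neq0$ whose noise is nondegenerate.*

In particular, the misalignment of the two middle layers is exponentially small in the smaller depth.

**Independent Noise.** If $\Delta=\mu=0$, the right side of (5) is zero. This recovers the perfect PRH [1, Theorem 8].

**General Labels.** Dependence between the residual and the input creates a boundary layer whose thickness does not grow with $D$. For example, take the square loss and $y=V_*x+\epsilon$, where $\mathbb E[\epsilon\mid x]=0$ and $c(x)\Sigma\preceq\mathrm{Cov}(\epsilon\mid x)\preceq 9c(x)\Sigma$ for some $c(x)>0$ and $\Sigma\succ0$. Then $\Delta\le2\log9$ at $V_*$, so $\rho\le1/2$ without weight decay, however ill-conditioned the views are.

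**Weight Decay.** For large $\gamma/\eta$, the thickness $1/\log(1/\rho)$ is proportional to $\sqrt{\gamma/\eta}$. The limiting representation $z_V$ is unchanged. The nonuniversal solution of [1, Theorem 9] has $\eta=0$, where the thickness is infinite. Any positive learning rate makes it finite.

The next theorem shows that neither the rate nor the assumption can be discarded.

**Theorem 3.** (Optimality)

1. *For all $\Delta\ge0$, $\nu>0$ and $\mu\ge0$ with $\rho>0$, there are a regression task in $\mathbb R^2$ with these parameters, matrices $M_I,M_O$ and a constant $c>0$ with the following property. At every depth, some ground state satisfies $\delta(h_i,z_{V_*})\ge c(\rho^{\,i-1}+\rho^{\,D-1-i})$ for all $1\le i\le D-1$.*
2. *There is a task with $\Sigma_x,\Sigma_\epsilon\succ0$ but degenerate noise for which two networks have ground states with $\delta(h_i,h_j')=1$ for all layers, all depths and all $\mu$.*

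## 5 Implications

### 5.1 The Thermodynamic Limit

At a positive learning rate, the predictor minimizing $F$ can itself depend on the architecture. We now describe it at large depth. Both penalties in (1) grow linearly in $D$, so the natural limit is
$$D\to\infty,\qquad \eta D/4\to\tau>0,\qquad\gamma D\to\sigma\ge0 .$$
With $s(0)=0$, define the free energy
$$\mathcal F(V)=L(V)+\tau s(V)+\sigma\operatorname{rank}V . \tag{6}$$

**Theorem 4.** (Universality at Positive Temperature) *Suppose that $L$ is continuous and tends to infinity with $\|V\|$, and that $q_V$ is continuous in $V$ and nondegenerate for all $V$. Fix $M_I,M_O$, let all widths be at least $\min(d_x,d_y)$, and let $F(\theta_D)\le\inf F+o(1)$.*

1. *The predictors $V(\theta_D)$ are bounded, and each of their cluster points minimizes $\mathcal F$.*
2. *Along any subsequence with $V(\theta_D)\to V\ne0$, and with $z_V(x)=Rx$,*
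$$\frac1D\sum_{i=1}^{D-1}\left\|\frac{A_i^TA_i}{\|A_i\|_F^2}-\frac{R^TR}{\|R\|_F^2}\right\|_F\to0 .$$
3. *Suppose also that $L$ has a unique minimizer $V_*$, of rank $\min(d_x,d_y)$, that $L$ and $q_V$ are $C^2$ near $V_*$, and that $\nabla^2L(V_*)\succ0$. Then there is $\tau_0>0$ such that $\mathcal F$ has a unique minimizer, which is nonzero, whenever $\tau,\sigma\le\tau_0$.*

The free energy involves neither the views nor the widths. Whenever its minimizer is unique and nonzero, all sufficiently deep networks therefore approach the same representation in all but $o(D)$ layers.

### 5.2 Nonlinear Networks

**Deep ReLU Networks.** Let $f(x)=M_OW_D\varphi(\cdots\varphi(W_1M_Ix))$, where $\varphi$ is the ReLU or a leaky ReLU. Its *effective weights* $\bar W_i$ are $W_1M_I,W_2,\dots,W_{D-1},M_OW_D$. Call two networks *equivalent* if, after permuting neurons, $\bar W_i'=C_i\bar W_iC_{i-1}^{-1}$ for positive diagonal matrices $C_i$ with $C_0=I$ and $C_D=I$. Equivalent networks compute the same function, but their misalignment can be arbitrarily large.

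Let $G_i$ be the minibatch gradient with respect to $\bar W_i$, and put $q_i(u,v)=\mathbb E(u^TG_iv)^2$. An argument belonging to a hidden layer ranges over the coordinate vectors. An argument belonging to the input or output ranges over all nonzero vectors.

**Theorem 5.** (Deep ReLU Alignment) *Let $\gamma=0$, and let two equivalent networks, each with its own frozen matrices, be stationary for $F$ under rescalings of neurons. Suppose each $q_i$ is positive and has coupling (2) at most $\Delta$. Then, with $\rho=\tanh(\Delta/8)$,*
$$\delta(h_i,h_i')\le\Delta\big(\rho^{\,i-1}+\rho^{\,D-1-i}\big).$$

**One Hidden Layer.** At depth two, equivalence need not be assumed, and the alignment can be perfect. Let $x$ have an even, everywhere positive density and finite variance. Let
$$y=\sum_{j=1}^ma_j(w_j^Tx)_++\epsilon,$$
where the vectors $a_j,w_j$ are nonzero and the $w_j$ span distinct lines. The noise $\epsilon$ is centered, independent of $x$, and has covariance $\Sigma_\epsilon\succ0$. We use the square loss and the convention $\varphi'(0)=0$. A ground state now minimizes the entropy term among the global minimizers of the loss.

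**Theorem 6.** (A Nonlinear Perfect PRH) *The ground states of one-hidden-layer ReLU networks, over all widths at least $m$ and all $M_I,M_O$, are all perfectly aligned with one another if and only if $0\notin\operatorname{conv}\{a_1w_1^T,\dots,a_mw_m^T\}$.*

The condition holds, for example, when the $w_j$ are linearly independent. Linearity is thus not necessary for a perfect PRH, which answers the question of Ref. [2] for one hidden layer. The proof reduces the entropy to a weight norm in coordinates determined by the data. It then splits the ReLU into even and linear parts, as in Ref. [9].

## 6 Conclusion

The perfect PRH is the case of zero correlation length in a more general law. Input-dependent noise and weight decay allow the view of the data to affect the outer layers, but this effect decays exponentially, at the optimal rate (4).

Three limitations remain. We analyze the entropic loss and not the stochastic dynamics. At positive temperature, alignment across networks needs a unique minimizer of $\mathcal F$, which we establish only under the hypotheses of Theorem 4(3). Finally, our result for deep ReLU networks assumes equivalence, and the overparameterized deep case is open.

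## A Theory

For positive semidefinite $H,K$, put $[H,K]_V=\mathbb E\operatorname{Tr}(HGKG^T)$. Let $q_-$ and $q_+$ be the minimum and maximum of $q=q_V$ over pairs of unit vectors. Nondegeneracy gives $q_->0$. Diagonalizing $H$ and $K$ gives
$$q_-\operatorname{Tr}H\operatorname{Tr}K\le[H,K]_V\le q_+\operatorname{Tr}H\operatorname{Tr}K. \tag{7}$$
Given a rank factorization $V=UR$, define $T(P)=\mathbb E\,\Gamma P\Gamma^T$ and $T^*(P)=\mathbb E\,\Gamma^TP\Gamma$. For $P\succ0$, let $d(P)=\log(\lambda_{\max}(P)/\lambda_{\min}(P))$.

### A.1 Proof of Theorem 1

**Lemma 1.** *Suppose $T(I)=T^*(I)=N$. Put $s=\operatorname{Tr}N$ and $\psi(P)=\operatorname{Tr}(N\log P)/s$. There is a strictly increasing function $\omega$ with $\omega(0)=0$ such that, for all $P,Q\succ0$,*
$$\log\operatorname{Tr}(Q^{-1}T(P))\ge\log s+\psi(P)-\psi(Q)+\omega(d(P)). \tag{8}$$

*Proof.* Let $(p_k,e_k)$ and $(p'_j,f_j)$ be orthonormal eigensystems of $P$ and $Q$. The numbers $\pi_{jk}=\mathbb E(f_j^T\Gamma e_k)^2/s$ form a probability distribution with marginals $f_j^TNf_j/s$ and $e_k^TNe_k/s$. By nondegeneracy, $\pi_{jk}\ge\pi_0>0$, with $\pi_0$ independent of $P,Q$.

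Under $\pi$, the variable $\xi_{jk}=\log p_k-\log p_j'$ has mean $\bar\xi=\psi(P)-\psi(Q)$. One of its values is at distance at least $d(P)/2$ from $\bar\xi$. The function $\phi(t)=e^t-1-t$ satisfies $\phi(t)\ge\phi(-|t|)\ge0$. Hence
$$\operatorname{Tr}(Q^{-1}T(P))=se^{\bar\xi}\Big(1+\sum_{j,k}\pi_{jk}\phi(\xi_{jk}-\bar\xi)\Big)\ge se^{\bar\xi}\big(1+\pi_0\phi(-d(P)/2)\big).$$
Take $\omega(t)=\log(1+\pi_0\phi(-t/2))$. ∎

Now fix one rank factorization. Every other one is $(UC^{-1},CR)$ with $C$ invertible, and its cost in (3) is $\operatorname{Tr}(P^{-1}T(P))$, where $P=C^TC$. This cost is scale invariant. By (7), it is at least a positive multiple of $\operatorname{Tr}P\operatorname{Tr}P^{-1}$, so it attains its minimum.

Its gradient at $P=I$ is $T^*(I)-T(I)$, which must vanish if $(U,R)$ is minimizing. Conversely, if this gradient vanishes, (8) with $Q=P$ shows that the minimizers are exactly the positive multiples of $I$. ∎

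From now on, $(U,R)$ is a minimizing factorization.

### A.2 Proof of Theorem 2

We first reduce an equilibrium to a chain of $r\times r$ matrices. The frozen matrices enter through four positive definite matrices:
$$X_0=U^T\mathbb E[GM_I^TM_IG^T]U,\qquad Y_0=R(M_I^TM_I)^{-1}R^T,$$
$$X_D=R\,\mathbb E[G^TM_OM_O^TG]R^T,\qquad Y_D=U^T(M_OM_O^T)^{-1}U.$$
**Boundary convention.** In this subsection, the symbols $T(P_0)$, $P_0^{-1}$, $T^*(P_D^{-1})$ and $P_D$ stand for $X_0$, $Y_0$, $X_D$ and $Y_D$, respectively.

**Lemma 2.** (Chain Equation) *In the setting of Theorem 2, there are $P_1,\dots,P_{D-1}\succ0$ such that $A_i^TA_i=R^TP_iR$ and*
$$P_i\big(T^*(P_{i+1}^{-1})+\mu P_{i-1}^{-1}\big)P_i=T(P_{i-1})+\mu P_{i+1},\qquad1\le i\le D-1. \tag{9}$$

*Proof.* For $0\le i<D$, let $\Pi_i$ be the orthogonal projection onto $\mathcal H_i=\operatorname{ran}A_i$. Put $\Pi_D=I$ and $\Pi_i^\perp=I-\Pi_i$. Then $\Pi_i^\perp W_i\Pi_{i-1}=0$ for every $i$.

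For $t>0$, let $g_i=\Pi_i+t\Pi_i^\perp$ and consider
$$W_i(t)=g_i^{-1}W_ig_{i-1}=\Pi_iW_i\Pi_{i-1}+t\,\Pi_iW_i\Pi_{i-1}^\perp+\Pi_i^\perp W_i\Pi_{i-1}^\perp .$$
Along this curve $V$ and all $A_i$ are constant, while $B_i(t)=B_ig_i$. Therefore
$$\Phi(t)=\text{const}+t^2\sum_i\Big([B_i\Pi_i^\perp B_i^T,A_{i-1}^TA_{i-1}]_V+\mu\|\Pi_iW_i\Pi_{i-1}^\perp\|_F^2\Big).$$
Since $\Phi'(1)=0$, every summand vanishes. As $A_{i-1}\ne0$, (7) gives $\operatorname{ran}B_i^T\subseteq\mathcal H_i$ for $1\le i<D$. The same argument for the transposed network, with gradient $G^T$, gives the opposite inclusion.

Thus $B_i$ is injective on $\mathcal H_i$ and zero on $\mathcal H_i^\perp$. Since $B_iA_i=UR$, it follows that $A_i=C_iR$ and $B_i=UC_i^+$ for an injective matrix $C_i$ with range $\mathcal H_i$. Here $^+$ is the pseudoinverse. Put $P_i=C_i^TC_i$, so that $B_iB_i^T=UP_i^{-1}U^T$.

If $\mu>0$, the off-diagonal blocks of the weights also vanish. Hence $W_i=A_iA_{i-1}^++Z_i$ for $i<D$, where $Z_i=\Pi_i^\perp W_i\Pi_{i-1}^\perp$. By transposition, $W_D=M_O^+B_{D-1}+Z_D$ with $Z_D\Pi_{D-1}=0$. So $\Phi=\Psi+\mu\sum_i\|Z_i\|_F^2$, where
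$$\begin{aligned}\Psi={}&\operatorname{Tr}(P_1^{-1}X_0+\mu P_1Y_0)+\sum_{i=2}^{D-1}\operatorname{Tr}\big(P_i^{-1}T(P_{i-1})+\mu P_iP_{i-1}^{-1}\big)\\&+\operatorname{Tr}(P_{D-1}X_D+\mu P_{D-1}^{-1}Y_D).\end{aligned} \tag{10}$$
If $\mu=0$, we have $\Phi=\Psi$ directly.

Finally, change the basis of $\mathcal H_i$ for some $1\le i<D$, leaving $\mathcal H_i^\perp$ fixed. This preserves $V$ and the blocks $Z_j$, and moves $P_i$ in an arbitrary symmetric direction. Hence $\nabla_{P_i}\Psi=0$, which is (9). ∎

Let $\lambda_i^+$ and $\lambda_i^-$ be the largest and smallest eigenvalues of $P_i$, and put $d_i=d(P_i)$. Then $\delta(h_i,z_V)=d_i$.

We use Birkhoff's theorem [12] in the following form. *Let $(c_{jk})$ be a positive matrix with $c_{jk}c_{j'k'}\le e^\Delta c_{jk'}c_{j'k}$ for all indices, and let $\kappa=\tanh(\Delta/4)$. Then, for every positive vector $p$ and all $j,j'$,*
$$\log\frac{\sum_kc_{jk}p_k}{\sum_kc_{jk}}-\log\frac{\sum_kc_{j'k}p_k}{\sum_kc_{j'k}}\le\kappa\log\frac{\max p}{\min p}. \tag{11}$$

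**Lemma 3.** (Contraction) *For nonzero $v,w$, put $\mathcal D(X)=\log\frac{v^TXv}{v^TNv}-\log\frac{w^TXw}{w^TNw}$. Then $|\mathcal D(T(P))|$ and $|\mathcal D(T^*(P^{-1}))|$ are at most $\kappa\,d(P)$ for every $P\succ0$. Moreover, $|\mathcal D(X_0)|$ and $|\mathcal D(X_D)|$ are at most $\Delta$.*

*Proof.* If $P=\sum_kp_ke_ke_k^T$ is a spectral decomposition, then $v^TT(P)v=\sum_kp_k\,q(Uv,R^Te_k)$, and $v^TNv$ is the same sum with $p_k=1$. Now apply (11).

Next, $v^TX_0v=\sum_kq(Uv,m_k)$ and $v^TNv=\sum_lq(Uv,r_l)$, where $m_k$ and $r_l$ are the rows of $M_I$ and $R$. Summing
$$q(Uv,m_k)\,q(Uw,r_l)\le e^\Delta q(Uv,r_l)\,q(Uw,m_k)$$
over $k,l$ bounds $\mathcal D(X_0)$. The remaining bounds follow by exchanging $v$ and $w$ and by transposition. ∎

**Lemma 4.** (Perturbed Recurrence) *Let $\bar k,k_1,\dots,k_{n-1}\in[k_-,k_+]\subset(0,1)$, with $\sum_i|k_i-\bar k|\le K_0$. Let $\rho\in(0,1)$ solve $2\rho=\bar k(1+\rho^2)$. If nonnegative numbers satisfy $2d_i\le k_i(d_{i-1}+d_{i+1})$ for $0<i<n$, then*
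$$d_i\le C(d_0\rho^i+d_n\rho^{n-i}).$$
*If they satisfy the reverse inequalities, then $d_i\ge C^{-1}(d_0\rho^i+d_n\rho^{n-i})$ for $0<i<n$. The constant $C$ depends only on $k_\pm$ and $K_0$.*

*Proof.* On $[k_-,k_+]\times[0,1]$, the function $g(k,r)=k/(2-kr)$ takes values in $[k_-/2,k_+]$. It satisfies $|\partial_kg|\le2$, $|\partial_rg|=g^2\le k_+^2$ and $g(\bar k,\rho)=\rho$.

Put $r_n=0$ and $r_i=g(k_i,r_{i+1})$. Then
$$|r_i-\rho|\le2|k_i-\bar k|+k_+^2|r_{i+1}-\rho|,$$
so $\sum_{i<n}|r_i-\rho|\le(2K_0+1)/(1-k_+^2)$. Hence $f_i=r_1\cdots r_i$ is within a constant factor of $\rho^i$ for $i<n$.

The sequence $f$ solves the recurrence with equality, with $f_0=1$ and $f_n=0$. Construct $\tilde f$ in the same way from the other end. The difference $d_i-d_0f_i-d_n\tilde f_i$ vanishes at both ends and satisfies the same inequalities as $d$. Since $k_i<1$, it cannot have a positive maximum. In the reverse case, it cannot have a negative minimum. ∎

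We can now prove Theorem 2.

**The case $\mu=0$.** Let $v,w$ be unit eigenvectors of $P_i$ for $\lambda_i^+,\lambda_i^-$. By (9),
$$(\lambda_i^+)^2=\frac{v^TT(P_{i-1})v}{v^TT^*(P_{i+1}^{-1})v},$$
and likewise for $\lambda_i^-$ and $w$. Thus $2d_i=\mathcal D(T(P_{i-1}))-\mathcal D(T^*(P_{i+1}^{-1}))$.

If $\Delta=0$, Lemma 3 gives $d_i=0$. Otherwise it gives
$$2d_i\le\kappa(d_{i-1}+d_{i+1}),\qquad d_0=d_D:=\Delta/\kappa. \tag{12}$$
The number $\rho=\tanh(\Delta/8)$ satisfies $2\rho=\kappa(1+\rho^2)$ and $\rho\le\kappa$. So $\Delta(\rho^{i-1}+\rho^{D-1-i})$ solves the recurrence with equality and dominates $d$ at both ends. The maximum argument of Lemma 4 gives (5).

**The case $\mu>0$.** Choose $\Omega>0$ such that
$$e^{-\Omega}N\preceq X_0,X_D\preceq e^\Omega N,\qquad e^{-\Omega}I\preceq Y_0,Y_D\preceq e^\Omega I.$$
This choice does not involve the depth or widths. Put $\lambda_0^\pm=\lambda_D^\pm=e^{\pm\Omega}$ and $d_0=d_D=2\Omega$.

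*Step 1: convexity of the extreme eigenvalues.* Fix $1\le i\le D-1$ and take $v,w$ as before. Put $n=v^TNv$ and $n'=w^TNw$, which are at least $\nu$. Define $a,a',b,b'$ by
$$v^TT(P_{i-1})v=n\lambda^+_{i-1}e^{-a},\qquad v^TT^*(P_{i+1}^{-1})v=ne^{b}/\lambda^+_{i+1},$$
$$w^TT(P_{i-1})w=n'\lambda^-_{i-1}e^{a'},\qquad w^TT^*(P_{i+1}^{-1})w=n'e^{-b'}/\lambda^-_{i+1}.$$
Since $T$ and $T^*$ preserve order and send $I$ to $N$, we have $a,a'\in[0,d_{i-1}]$ and $b,b'\in[0,d_{i+1}]$. At the ends this follows from the choice of $\Omega$.

Let $m=\mu\lambda^+_{i+1}/(n\lambda^+_{i-1})$ and $m'=\mu\lambda^-_{i+1}/(n'\lambda^-_{i-1})$. Testing (9) against $v$ gives
$$(\lambda_i^+)^2\le\frac{n\lambda^+_{i-1}e^{-a}+\mu\lambda^+_{i+1}}{ne^b/\lambda^+_{i+1}+\mu/\lambda^+_{i-1}}=\lambda^+_{i-1}\lambda^+_{i+1}\frac{e^{-a}+m}{e^b+m}. \tag{13}$$
Testing against $w$ gives
$$(\lambda_i^-)^2\ge\lambda^-_{i-1}\lambda^-_{i+1}\frac{e^{a'}+m'}{e^{-b'}+m'}. \tag{14}$$
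So $\log\lambda_i^+$ is convex in $i$ and $\log\lambda_i^-$ is concave. Consequently $e^{-\Omega}\le\lambda_i^-\le\lambda_i^+\le e^\Omega$.

Define
$$\varepsilon_i=d_{i-1}+d_{i+1}+|\log\lambda^+_{i+1}-\log\lambda^+_{i-1}|.$$
A convex sequence in $[-\Omega,\Omega]$ has total variation at most $4\Omega$. Therefore
$$\varepsilon_i\le6\Omega,\qquad\sum_{i=1}^{D-1}\varepsilon_i\le8\Omega+2\sum_{i=0}^Dd_i. \tag{15}$$

*Step 2: strict contraction.* Dividing (13) by (14) and taking logarithms gives
$$2d_i\le d_{i-1}+d_{i+1}-\int_{-a}^{b}\frac{dt}{1+me^{-t}}-\int_{-b'}^{a'}\frac{dt}{1+m'e^{-t}}. \tag{16}$$
On the respective intervals, $nme^{-t}$ and $n'm'e^{-t}$ lie between $\mu\lambda^-_{i+1}/\lambda^+_{i-1}$ and $\mu\lambda^+_{i+1}/\lambda^-_{i-1}$. In particular, they lie between $\mu e^{-\varepsilon_i}$ and $\mu e^{\varepsilon_i}$.

For $2\le i\le D-2$, Lemma 3 gives $d_{i-1}-a-a'\le\kappa d_{i-1}$ and $d_{i+1}-b-b'\le\kappa d_{i+1}$. The two intervals in (16) thus have total length at least $(1-\kappa)(d_{i-1}+d_{i+1})$. Hence
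$$2d_i\le k(\varepsilon_i)(d_{i-1}+d_{i+1}),\qquad k(\varepsilon)=1-\frac{1-\kappa}{1+\mu e^\varepsilon/\nu}. \tag{17}$$
The function $k$ is increasing and $1$-Lipschitz, with values in $(0,1)$.

*Step 3: the rate.* We apply Lemma 4 twice on the indices $1,\dots,D-1$, using $d_1,d_{D-1}\le2\Omega$. First, take the constant coefficient $k(6\Omega)<1$. This bounds $\sum_id_i$ independently of $D$. By (15), $\sum_i|k(\varepsilon_i)-k(0)|$ is then bounded independently of $D$. Second, take $k_i=k(\varepsilon_i)$ and $\bar k=k(0)$. This gives (5), with
$$\Big(\frac{1+\rho}{1-\rho}\Big)^2=\frac{1+\bar k}{1-\bar k}=\frac{1+\kappa}{1-\kappa}+\frac{2}{1-\kappa}\,\frac\mu\nu=\zeta .$$
This is (4). ∎

### A.3 Proof of Theorem 3

Choose $\alpha\ge\beta>0$ with $\alpha+\beta=\nu$ and $\alpha/\beta=e^{\Delta/2}$. Let $x$ be uniform on $\{\pm e_1,\pm e_2\}$ and let $y=x+\epsilon$. Given $x=\pm e_j$, the coordinates of $\epsilon$ are independent centered Gaussians, with variance $2\alpha$ in coordinate $j$ and $2\beta$ in the other. Use the loss $\frac12\|Vx-y\|^2$ and batch size one. Then $V_*=I$ and
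$$q(u,v)=\alpha(u_1^2v_1^2+u_2^2v_2^2)+\beta(u_1^2v_2^2+u_2^2v_1^2).$$
The coupling is $2\log(\alpha/\beta)=\Delta$, and $1-\kappa=2\beta/\nu$. For $U=R=I$,
$$T(P)=T^*(P)=\operatorname{diag}(\alpha P_{11}+\beta P_{22},\ \beta P_{11}+\alpha P_{22}).$$
By Theorem 1, $z_{V_*}(x)=x$ and $N=\nu I$.

Take all widths equal to two and $M_I=M_O^{-1}=\operatorname{diag}(e^{\Omega/2},e^{-\Omega/2})$. The boundary convention is then realized by the actual matrices $P_0=P_D=M_I^2$. On $\{V=I\}$ we have $\Phi=\Psi$, and every positive definite chain occurs.

Every critical point of $\Psi$ is a global minimum. Indeed, any two chains are joined by a curve $P_i(t)=P_i^{1/2}e^{t\Theta_i}P_i^{1/2}$ with symmetric $\Theta_i$. Along this curve, $\Psi$ is a nonnegative combination of exponentials in $t$, and so is convex.

**Part 1.** Minimize $\Psi$ over diagonal chains. For diagonal $P,Q$,
$$\operatorname{Tr}(Q^{-1}T(P))=\beta\operatorname{Tr}P\operatorname{Tr}Q^{-1}+(\alpha-\beta)\operatorname{Tr}(Q^{-1}P).$$
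Since the endpoints are fixed and $\beta>0$, the minimum is attained. By the rearrangement inequality, we may assume $P_i=\operatorname{diag}(\lambda_i^+,\lambda_i^-)$ for all $i$. The gradient of $\Psi$ at a diagonal chain is diagonal. So this chain is a critical point, and hence a ground state.

Step 1 of Appendix A.2 is valid for all $\mu\ge0$. For the present chain, (13), (14) and (16) are equalities, with $v=e_1$, $w=e_2$ and $n=n'=\nu$. Moreover, $a+a'=\chi(d_{i-1})$ and $b+b'=\chi(d_{i+1})$, where
$$\chi(d)=\log\frac{\alpha+\beta e^d}{\alpha+\beta e^{-d}}=\int_{-d}^d\frac{\beta e^t\,dt}{\alpha+\beta e^t}\le(1-\kappa)\,d\,e^d .$$
The integrands in (16) are at most $e^{\varepsilon_i}/(1+\mu/\nu)$. With $\bar k=1-(1-\kappa)/(1+\mu/\nu)>0$, we obtain
$$2d_i\ge k_i(d_{i-1}+d_{i+1}),\qquad k_i=1-(1-\bar k)e^{2\varepsilon_i},\qquad 1\le i\le D-1 .$$
Fix $\Omega>0$ so small that (15) gives $k_i\ge\bar k/2$. By Theorem 2 and (15), $\sum_i|k_i-\bar k|$ is bounded independently of $D$. The lower bound in Lemma 4, with $d_0=d_D=2\Omega$, proves part 1.

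**Part 2.** Take $\alpha=1$ and $\beta=0$, so that $\Sigma_x=I/2$ and $\Sigma_\epsilon=I$. Now $T(P)=T^*(P)=P$ for diagonal $P$. The constant chain $P_i=P_0$ solves (9), so it is a ground state. Compare the networks with $\Omega=0$ and $\Omega=1/2$. ∎

### A.4 Proof of Theorem 4

**Upper bound.** Given $V=UR$ of rank $r\ge1$, take $W_1=RM_I^+$, $W_D=M_O^+U$, and all other weights equal to $I_r$, padded with zeros. Each of the $D-2$ inner layers has $S_i=s(V)$ and squared norm $r$. Hence $F\to\mathcal F(V)$. For $V=0$, take $\theta=0$. This shows that
$$\limsup F(\theta_D)\le\inf\mathcal F. \tag{18}$$
Since $F\ge L$, the predictors $V_D=V(\theta_D)$ are bounded. Pass to a subsequence with $V_D\to V$. If $V=0$, then $\liminf F(\theta_D)\ge L(0)=\mathcal F(0)$, and we are done. Assume that $r=\operatorname{rank}V\ge1$.

**Weight decay.** Let $\Lambda_r(W)$ be the product of the $r$ largest singular values of $W$. It is submultiplicative, and $\Lambda_r(V_D)\to\Lambda_r(V)>0$. So $\prod_i\Lambda_r(W_i)\ge c>0$ for large $D$. By AM–GM, $\|\theta_D\|^2\ge Dr\,c^{2/(Dr)}$, and therefore
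$$\gamma\|\theta_D\|^2\ge\sigma r-o(1). \tag{19}$$

**Entropy.** The rank of $V_D$ may exceed $r$, so we first replace each factorization $B_iA_i=V_D$ by a factorization of $V$. Let $\|\cdot\|_*$ be the nuclear norm, and put $\varepsilon=\|V-V_D\|_*/\|V_D\|_*\to0$. Since $\|A_i\|_F\|B_i\|_F\ge\|V_D\|_*$, the SVD provides a factorization $V-V_D=B_i'A_i'$ with $\|A_i'\|_F^2\le\varepsilon\|A_i\|_F^2$ and $\|B_i'\|_F^2\le\varepsilon\|B_i\|_F^2$.

For $1\le i<D$, put
$$\hat A_i=\begin{pmatrix}A_i\\A_i'\end{pmatrix},\qquad \hat B_i=\begin{pmatrix}B_i&B_i'\end{pmatrix},\qquad K_i=\hat A_i^T\hat A_i,\qquad H_i=\hat B_i\hat B_i^T.$$
Also put $K_0=M_I^TM_I$ and $H_D=M_OM_O^T$. By (7) and the continuity of $q$,
$$S_i=(1+o(1))\,[H_i,K_{i-1}]_V\quad\text{uniformly in }i.$$

Let $O_i$ be an isometry from $\mathbb R^r$ onto the orthogonal complement of $\ker\hat B_i\cap\operatorname{ran}\hat A_i$ in $\operatorname{ran}\hat A_i$. Then $(\hat B_iO_i)(O_i^T\hat A_i)$ is a rank factorization of $V$. Hence there is $P_i\succ0$ with
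$$R^TP_iR\preceq K_i,\qquad UP_i^{-1}U^T\preceq H_i.$$
Choose $P_0,P_D\succ0$, independently of the depth, so that the first inequality also holds for $i=0$ and the second for $i=D$.

Put $t_i=\operatorname{Tr}K_i/\operatorname{Tr}(R^TP_iR)-1\ge0$. By (7),
$$[H_i,K_{i-1}]_V\ge\operatorname{Tr}\big(P_i^{-1}T(P_{i-1})\big)\Big(1+\frac{q_-}{q_+}t_{i-1}\Big).$$
Apply AM–GM over the layers, followed by (8). The terms in $\psi$ telescope, leaving
$$\frac1D\sum_iS_i\ge(1-o(1))\,s(V)\,e^{\Xi_D},\qquad \Xi_D=\frac1D\sum_{i=1}^{D-1}\Big(\omega(d(P_i))+\log\Big(1+\frac{q_-}{q_+}t_i\Big)\Big)\ge0. \tag{20}$$

Comparing (18), (19) and (20) shows that $V$ minimizes $\mathcal F$ and that $\Xi_D\to0$. So $d(P_i)$ and $t_i$ tend to zero uniformly outside a set of $o(D)$ layers. On the remaining layers, the matrices $A_i^TA_i$, $K_i$, $R^TP_iR$ and $R^TR$, each divided by its trace, differ by $o(1)$. This proves parts 1 and 2.

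**Uniqueness.** Since $V_*$ has full rank, one factor of its Platonic factorization is invertible. Holding that factor fixed gives a smooth factorization of all nearby $V$. For symmetric traceless $X$, define the $C^2$ function
$$g(V,X)=\mathbb E\|e^{-X}\Gamma e^X\|_F^2 .$$
At $(V_*,0)$, its second derivative in a direction $X\neq0$ with eigensystem $(x_j,e_j)$ is
$$4\sum_{j,k}(x_j-x_k)^2\,\mathbb E(e_j^T\Gamma e_k)^2>0.$$
The implicit function theorem gives a $C^1$ family of critical points $X(V)$. By Theorem 1, $s(V)=g(V,X(V))$. Thus $\nabla s(V)=\partial_Vg(V,X(V))$ is $C^1$, and $s$ is $C^2$ near $V_*$.

Choose a closed ball around $V_*$ on which the rank is constant, $s$ is $C^2$ and $L$ is strongly convex. For small $\tau$, $\mathcal F$ is strictly convex on this ball. Minimizers of $\mathcal F$ exist by part 1, and they satisfy $L(V)\le L(V_*)+\tau s(V_*)+\sigma\operatorname{rank}V_*$. For small $\tau$ and $\sigma$, they therefore lie in the ball. This proves part 3. ∎

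### A.5 Proof of Theorem 5

Write $C_i^2=\operatorname{diag}(p_{ij})$ and $d_i=d(C_i^2)$. By homogeneity, $h_i'=C_ih_i$, so $\delta(h_i,h_i')\le d_i$. The gradients of the second network are $C_i^{-1}G_iC_{i-1}$.

Stationarity under rescaling a neuron says that its incoming and outgoing weights have equal mean squared gradients [1, Theorem 6]. For the second network, this reads
$$p_{ij}^2\sum_lq_{i+1}(e_l,e_j)\,p_{i+1,l}^{-1}=\sum_kq_i(e_j,e_k)\,p_{i-1,k}.$$
For $i=1$, the right side is replaced by the sum of $q_1(e_j,m)$ over the rows $m$ of $M_I'$. For $i=D-1$, the sum on the left is replaced by the sum of $q_D(m,e_j)$ over the columns $m$ of $M_O'$. The first network obeys the same equations with $p=1$ and its own frozen matrices.

Divide one equation by the other, and compare the indices $j$ at which $p_{ij}$ is largest and smallest. By (11), each neighboring hidden layer contributes at most $\kappa d_{i\pm1}$ to $2d_i$. By the summation in Lemma 3, each boundary contributes at most $\Delta$. The proof now ends as in the case $\mu=0$ of Theorem 2. ∎

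### A.6 Proof of Theorem 6

Write the student as $\sum_kb_k(v_k^Tx)_+$, where the $v_k^T$ are the rows of $W_1M_I$ and the $b_k$ are the columns of $M_OW_2$. These vectors can be chosen freely. Neurons with $v_k=0$ contribute neither to the kernel nor to the entropy, so we discard them.

Use the norms $\|v\|_x^2=v^T\Sigma_xv$ and $\|b\|_\epsilon^2=b^T\Sigma_\epsilon b$. Rescale the teacher so that $\|w_j\|_x=1$, which leaves each $a_jw_j^T$ unchanged. Put $\alpha=\mathbb E\|M_Ix\|^2$ and $\beta=\mathbb E\|M_O^T\epsilon\|^2$.

At a global minimum of the loss, the student equals the teacher everywhere. Since $x$ is symmetric and independent of $\epsilon$, the entropy there is a fixed positive multiple of
$$\mathcal S=\sum_k\big(\alpha\|b_k\|_\epsilon^2+\beta\|v_k\|_x^2\big).$$

We have $2t_+=|t|+t$. The functions $|w^Tx|$ belonging to distinct lines are linearly independent, because their kinks differ. Let $I_j$ be the set of $k$ with $v_k=c_kw_j$ for some $c_k\ne0$. Comparing even parts gives $\sum_{k\in I_j}|c_k|b_k=a_j$. Therefore
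$$\mathcal S\ge2\sqrt{\alpha\beta}\sum_j\sum_{k\in I_j}|c_k|\|b_k\|_\epsilon\ge2\sqrt{\alpha\beta}\sum_j\|a_j\|_\epsilon .$$
A rescaled copy of the teacher attains this bound. Equality holds exactly when every neuron belongs to some $I_j$ and
$$|c_k|b_k=\pi_ka_j,\qquad c_k^2=\sqrt{\alpha/\beta}\;\pi_k\|a_j\|_\epsilon,$$
for positive numbers $\pi_k$ that sum to one on each $I_j$.

Let $t_j$ be the sum of $\pi_k$ over those $k\in I_j$ with $c_k<0$. The odd parts of student and teacher agree exactly when
$$\sum_jt_j\,a_jw_j^T=0. \tag{21}$$
The hidden kernel is $\sqrt{\alpha/\beta}$ times
$$\sum_j\|a_j\|_\epsilon\Big((1-t_j)(w_j^Tx)_+(w_j^Tx')_++t_j(-w_j^Tx)_+(-w_j^Tx')_+\Big). \tag{22}$$
If $0\notin\operatorname{conv}\{a_jw_j^T\}$, then (21) forces $t=0$. All ground states then have proportional kernels.

Otherwise, (21) has a nonzero solution in $[0,1]^m$, and a ground state of width $2m$ realizes it. The part of (22) that is even in both variables is nonzero and independent of $t$. The part that is even in $x$ and odd in $x'$ is
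$$\frac14\sum_j\|a_j\|_\epsilon(1-2t_j)\,|w_j^Tx|\,w_j^Tx',$$
which determines $t$. So this kernel is not proportional to the one with $t=0$. ∎
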